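# On Posterior Propriety of Sparse Bayesian Factor Models with Normal and Normalized Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffuse prior on the nonzero loadings is a common default in sparse factor analysis, but it can drive the posterior of the loading matrix to infinity. Ma and Liu removed this inflation by making the factors orthogonal and of fixed length. We ask whether fixing the lengths alone is enough. The answer is governed by the arboricity $a$ of the hypergraph formed by the row supports of the loading matrix. With $n$ observations and at most $q$ nonzero loadings per row, inflation occurs if $n\le a+1$ and does not occur if $n>a+q-1$. The first bound is exact for almost every large sparsity pattern drawn from the usual prior. With $K$ normal factors, inflation disappears once $n$ exceeds the size of every column support and is at least $K$ plus the size of every overlap between two columns. This condition is best possible in terms of these quantities. For a $G\times K$ loading matrix with $z$ well-spread zeros, both models have the exact threshold $G+K-2\sqrt z$.

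## 1 Introduction

Factor models explain the dependence among many variables by a few latent ones, and a sparse loading matrix ties each factor to an interpretable group of variables. We work with the model

$$\mathbf Y=\mathbf B\mathbf\Omega+\mathbf E, \tag{1}$$

where $\mathbf Y$ is the $G\times n$ data matrix, $\mathbf B$ is the $G\times K$ loading matrix and $\mathbf\Omega$ is the $K\times n$ factor matrix. The columns of $\mathbf E$ are independent $\mathcal N_G(\mathbf 0,\mathbf\Sigma)$ vectors, with $\mathbf\Sigma$ diagonal. A binary feature allocation matrix $\mathbf\Gamma$ marks the loadings that may be nonzero.

Diffuse priors on loadings have long been known to cause trouble (Ghosh and Dunson, 2009). Ma and Liu (2022) identified a *magnitude inflation* under the spike-and-slab prior of Ročková and George (2016). If the factors are normal and $n$ is at most the average column sum $s$ of $\mathbf\Gamma$, the posterior of $\mathbf B$ leaves every bounded set as the slab widens. Their remedy is the constraint $\mathbf\Omega\mathbf\Omega^T=n\mathbf I_K$.

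This constraint fixes the lengths of the factors and also makes them orthogonal. The two requirements have different costs. Rescaling the factors only rescales the columns of $\mathbf B$, so it preserves every pattern of zeros. Orthogonalizing them mixes the columns, and in general destroys the pattern. Ma and Liu list independent factors of fixed length among the admissible factor distributions, but do not analyze them. We call such factors *normalized*, and ask for which $\mathbf\Gamma$ and $n$ they prevent inflation.

The case $K=2$ shows what to expect. Suppose that the columns of $\mathbf\Gamma$ have $s_1$ and $s_2$ ones, and that $s_{12}\ge1$ variables load on both factors. Integrating out the loadings under a flat prior leaves the weight

$$\|\mathbf\Omega_{1\cdot}\|^{-s_1}\,\|\mathbf\Omega_{2\cdot}\|^{-s_2}\,(\sin\vartheta)^{-s_{12}},$$

where the angle $\vartheta$ between the factors has prior density proportional to $\sin^{n-2}\vartheta$. Normalization removes the first two singularities, and the third is integrable exactly when $n>s_{12}+1$. For larger $K$, many overlapping groups of factors can approach linear dependence together and at different rates. All these degenerations must be controlled at once.

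Our findings are the following.

(a) For normalized factors, we locate the threshold for every $\mathbf\Gamma$ to within $q-2$ observations, where $q$ is the largest row sum. We find it exactly under a mild condition (Theorem 4.1). It does not depend on the variables that load on a single factor.

(b) For normal factors, the threshold is exactly the largest column sum whenever this exceeds all pairwise overlaps by at least $K-1$ (Theorem 5.1). The proof rests on a quantitative Hadamard–Fischer inequality.

(c) When $\mathbf\Gamma$ has well-spread zeros, the two models have the same explicit threshold, which can be almost $2s$ (Theorem 5.3).

Together, (a) and (b) give both thresholds exactly for almost every large allocation matrix drawn from the prior.

The problem amounts to deciding when a product of principal minors of a Wishart or correlation matrix has a finite negative moment. Disjoint and nested minors are treated by Genest, Ouimet and Richards (2023, 2024). The generalized lower triangular patterns of Ma and Liu also lead to nested minors, whereas ours overlap arbitrarily. When $q=2$ the moment is the partition function of a log gas, and Theorem 4.1 reduces to a known type of cluster condition; see Andreasson and Svensson (2025) for the two-sphere.

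For normal factors there is an algebraic counterpart, which asks when the equations $\langle \mathbf x_j,\mathbf\Omega_{k\cdot}\rangle=0$, indexed by the edges of a graph, define a variety with mild singularities (Conca and Welker, 2019). Sharp thresholds are known for forests (Kapon, 2019) and complete graphs (Casabella and Sammartano, 2025; Xie, 2026). The general bounds of Kapon (2019) and Tolosa-Villarreal (2024) require at least the maximum degree plus the degeneracy of the graph. The threshold in (b) has no such extra term, even though the graph may contain very large complete bipartite subgraphs.

Section 2 reduces inflation to a moment condition, and Section 3 describes how collinear factors violate it. Sections 4 and 5 treat normalized and normal factors. Section 6 gives examples, and Section 7 discusses what remains open. Proofs are in the Appendix.

## 2 Sparse factor model and posterior propriety

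### 2.1 Prior settings and factor assumptions

We take $K\ge2$ and condition on $\mathbf\Gamma=(\gamma_{jk})$ and $\mathbf\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_G^2)$. The loading $\beta_{jk}$ is zero when $\gamma_{jk}=0$. The other loadings are independent with slab density $\tau^{-1}\phi(\beta/\tau)$, where $\phi$ is a bounded density that is continuous and positive at zero. The flat slab corresponds to $\tau=\infty$.

The rows of $\mathbf\Omega$ are independent. They are $\mathcal N_n(\mathbf 0,\mathbf I_n)$ in the *normal* model, and uniform on the sphere of radius $\sqrt n$ in the *normalized* model. As in Ma and Liu (2022, Theorem 4.1), *inflation* means that the posterior probability of every bounded set of loading matrices tends to zero as $\tau\to\infty$.

**Notations:** Let $[i]=\{1,\dots,i\}$, and let $\mathbb R^{\mathbf\Gamma}$ be the space of matrices that vanish where $\mathbf\Gamma$ does. The support of row $j$ is $S_j=\{k:\gamma_{jk}=1\}$. Put

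$$s_k=\sum_j\gamma_{jk},\quad s_{kl}=\sum_j\gamma_{jk}\gamma_{jl},\quad s_{\max}=\max_k s_k,\quad o_{\max}=\max_{k\ne l}s_{kl},\quad q=\max_j|S_j|.$$

We write $\mathbf M_S$ for a principal submatrix, with $\det\mathbf M_\emptyset=1$, and use the convention $0^{-1/2}=\infty$. In both models the directions $\mathbf u_k=\mathbf\Omega_{k\cdot}/\|\mathbf\Omega_{k\cdot}\|$ are independent and uniform on the unit sphere. Their Gram matrix is denoted by $\mathbf R$.

### 2.2 A criterion that does not involve the data

Define

$$\mathcal I_n(\mathbf\Gamma)=\mathbb E\prod_{j=1}^G(\det\mathbf R_{S_j})^{-1/2}. \tag{2}$$

**Lemma 2.1.** *Fix any $\mathbf Y$ and $\mathbf\Sigma$. Under the flat slab, the normalized model has a proper posterior if and only if $\mathcal I_n(\mathbf\Gamma)<\infty$. The normal model has a proper posterior if and only if $\mathcal I_n(\mathbf\Gamma)<\infty$ and $n>s_{\max}$, or equivalently*

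$$\int_{\mathbb R^{\mathbf\Gamma}}\det(\mathbf I_K+\mathbf B^T\mathbf B)^{-n/2}\,d\mathbf B<\infty. \tag{3}$$

*In either model, if the flat-slab posterior is proper, the posterior of $\mathbf B$ converges to it in total variation as $\tau\to\infty$. Otherwise inflation occurs.*

From now on, "the posterior" means the flat-slab posterior. Rows with $|S_j|\le1$ do not contribute to (2), so normalization always suffices when $q\le1$. The lemma also shows that with normal factors the largest column matters, rather than the average one.

## 3 The collinearity phenomenon

Normalized factors cannot shrink, but a group $J$ of them can crowd into a subspace of dimension $r<|J|$. The number of loading directions that the data then fail to determine is at least

$$e_r(J)=\sum_{j=1}^G\big(|S_j\cap J|-r\big)_+ .$$

The prior charges $(n-r)(|J|-r)$ degrees of freedom for this event. Comparing the two counts gives a necessary condition for propriety.

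**Lemma 3.1.** *Let $J\subseteq[K]$ and let $r$ be an integer with $1\le r<|J|$ and $e_r(J)>0$. If $n\le r+e_r(J)/(|J|-r)$, then $\mathcal I_n(\mathbf\Gamma)=\infty$.*

The next two sections identify situations in which no other degeneration is worse than these.

## 4 Posterior propriety under normalized factors

**Definition 4.1.** The *arboricity* of $\mathbf\Gamma$ is

$$a(\mathbf\Gamma)=\max_{J\subseteq[K],\ |J|\ge2}\ \frac{\sum_j(|S_j\cap J|-1)_+}{|J|-1}.$$

When $q=2$, this is the fractional arboricity (Nash-Williams, 1964) of the multigraph with a vertex for each factor and an edge for each cross-loading variable. For any $k\in J$ we have $(|S_j\cap J|-1)_+\le|S_j\cap(J\setminus\{k\})|$. Hence $a(\mathbf\Gamma)\le s_{\max}$.

**Theorem 4.1.** *Suppose $q\ge2$, and let $\mu=\min_{k\ne l}\#\{j:S_j=\{k,l\}\}$. In the normalized model, the posterior is improper if $n\le a(\mathbf\Gamma)+1$, and proper if*

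$$n>a(\mathbf\Gamma)+\max(1,\ q-1-\mu).$$

*In particular, if $\mu\ge q-2$, the posterior is proper if and only if $n>a(\mathbf\Gamma)+1$.*

The condition $\mu\ge q-2$ is automatic when $q=2$. In general, at most $q-2$ sample sizes are left undecided, however large $G$ and $K$ are. Thus normalization handles arbitrarily large $s$, provided that the arboricity stays below $n$ by this small margin. Once the arboricity reaches $n-1$, the angles between factors must be controlled as well.

The proof reveals the factors in a greedy order that depends on their realized values. It is modeled on the maximum adjacency order of Nagamochi and Ibaraki (1992). In this order, degenerations at all scales can be charged to intervals of consecutive factors, and the arboricity bounds the charge on each interval.

## 5 Posterior propriety under normal factors

### 5.1 Columns with limited overlap

By Lemma 2.1, Theorem 4.1 also locates the threshold of the normal model to within $q-2$. However, $a(\mathbf\Gamma)$ can be close to $s_{\max}$ even when the columns are very different from one another. The next result needs only pairwise information.

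**Theorem 5.1.** *In the normal model, the posterior is proper if*

$$n>\max\big(s_{\max},\ o_{\max}+K-1\big). \tag{4}$$

*In particular, if $s_{\max}-o_{\max}\ge K-1$, it is proper if and only if $n>s_{\max}$. For all values $K\ge2$ and $s_{\max}\ge o_{\max}\ge1$, there is an allocation matrix with these values for which (4) is also necessary.*

The main step is a determinant inequality. For a positive definite $K\times K$ correlation matrix $\mathbf R$, let

$$\Xi(\mathbf R)=\sum_{i=1}^{K-1}\binom Ki^{-1}\sum_{|T|=i}\log\frac{\det\mathbf R_T\,\det\mathbf R_{T^c}}{\det\mathbf R}.$$

Up to normalization, this average of Gaussian mutual informations is the complexity measure of Tononi, Sporns and Edelman (1994).

**Lemma 5.2.** *Let $\delta=s_{\max}-o_{\max}$. Every positive definite correlation matrix satisfies*

$$\sum_{j=1}^G\log\det\mathbf R_{S_j}-s_{\max}\log\det\mathbf R\ \ge\ \frac{\delta}{K}\,\Xi(\mathbf R)-\delta K. \tag{5}$$

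The left side is nonnegative by the fractional Hadamard–Fischer inequality (Madiman and Tetali, 2010), whose cases of equality and near equality are studied by Jakhar et al. (2025). Lemma 5.2 quantifies its growth as $\mathbf R$ degenerates. The coefficient $\delta/K$ is what makes (4) sharp.

Three ingredients of the proof are borrowed. Differentiation along added Gaussian noise goes back to Stam (1959). Equalizing leverages by a diagonal scaling comes from Barthe (1998) and Forster (2002). Dvir, Saraf and Wigderson (2014) combined scaling with pairwise overlaps to bound ranks.

### 5.2 Allocation matrices with few zeros

When the columns nearly coincide, neither shrinking one factor nor aligning several is the worst degeneration.

**Theorem 5.3.** *Suppose that $\mathbf\Gamma$ has $z\ge1$ zeros, at most $d_1$ in each row and at most $d_2$ in each column, where $d_1,d_2$ are integers with $2(d_1+d_2)\le\sqrt z$. In both the normal and the normalized model, the posterior is proper if and only if*

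$$n>G+K-2\sqrt z.$$

At the threshold, the divergence comes from factor matrices that lose about $\sqrt z$ in rank, and normalization gives no protection against this. For example, let $G=K=100$ and let $\mathbf\Gamma$ vanish only on its diagonal. Each column has 99 free loadings, yet inflation persists up to $n=180$ and stops at $n=181$.

## 6 Examples

### 6.1 Overlapping blocks

The true allocation in the synthetic example of Ma and Liu (2022) has $G=1956$ and $K=5$. Each column has 500 ones, and consecutive columns share 136 rows. Here $q=2$ and the multigraph is a path with every edge repeated 136 times, so $a(\mathbf\Gamma)=136$.

Conditionally on this allocation, the normal model is free of inflation exactly when $n\ge501$, and the normalized model exactly when $n\ge138$. At their sample size $n=100$, normalization alone would not have given a proper posterior.

### 6.2 Allocation matrices drawn from the prior

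In the prior of Ročková and George (2016), the $\gamma_{jk}$ are independent Bernoulli$(\theta_k)$ variables given a decreasing sequence $(\theta_k)$.

**Corollary 6.1.** *(i) Fix $K$ and $1>\theta_1\ge\dots\ge\theta_K>0$. Almost surely, for all large $G$ and all $n$, the posterior of the normal model is proper if and only if $n>s_{\max}$, and that of the normalized model is proper if and only if $n>a(\mathbf\Gamma)+1$. Moreover, almost surely,*

$$\frac{s_{\max}}G\to\theta_1,\qquad \frac{a(\mathbf\Gamma)}G\to\max_{2\le m\le K}\frac{\sum_{k\le m}\theta_k-1+\prod_{k\le m}(1-\theta_k)}{m-1}\ \le\ \frac{K\theta_1^2}{2}.$$

*(ii) If all $\theta_k$ equal a fixed $\theta\in(0,1)$ and $\limsup K/G<\theta(1-\theta)$, the criterion $n>s_{\max}$ for the normal model is exact with probability tending to one.*

For sparse allocations, normalization therefore multiplies the required sample size by at most about $K\theta_1/2$. Part (ii) shows that Theorem 5.1 stays exact even when $K$ is proportional to $G$.

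## 7 Discussion

Magnitude inflation has two sources. Short factors are responsible when $n\le s_{\max}$, and normalization removes them. Collinear factors are responsible when $n$ is below the arboricity, up to a correction of at most $q-1$. Only this second source calls for orthogonality or some other control of the angles.

We do not have an exact formula for every $\mathbf\Gamma$, and Lemma 3.1 does not supply one. Take $K=n=5$ and the row supports $\{3,4,5\}$, $\{3,4,5\}$, $\{1,2,3,4\}$, $\{1,2,3,5\}$, $\{1,2,4,5\}$. The largest bound in Lemma 3.1 is $14/3$. Now let $\mathbf u_5$ lie within $\epsilon$ of $\mathrm{span}(\mathbf u_3,\mathbf u_4)$, and let $\mathbf u_2$ lie within $\epsilon$ of $\mathrm{span}(\mathbf u_1,\mathbf u_3,\mathbf u_4)$. This event has probability of order $\epsilon^5$, and on it the integrand of (2) is at least of order $\epsilon^{-5}$. Hence $\mathcal I_5(\mathbf\Gamma)=\infty$, and a general formula must account for nested collapses.

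Our results also concern only the limit of diffuse slabs. How wide a proper slab must be before inflation becomes visible depends on the data, because collinear factors may fit them poorly. Quantifying this would be a useful next step.

# Appendix

## A Mathematical Proofs

The positive constants $c$ and $C$ depend only on $n$ and $\mathbf\Gamma$, and may change from line to line.

### A.1 Proof of Lemma 2.1

Let $L(\mathbf B)=\mathbb E_{\mathbf\Omega}\exp\{-\frac12\|\mathbf\Sigma^{-1/2}(\mathbf Y-\mathbf B\mathbf\Omega)\|_F^2\}$ and $\mathbf W=\mathbf\Omega\mathbf\Omega^T$. For fixed $\mathbf\Omega$, integration over the free loadings in row $j$ gives

$$(2\pi\sigma_j^2)^{|S_j|/2}(\det\mathbf W_{S_j})^{-1/2}\exp\{-\|\mathbf r_j\|^2/(2\sigma_j^2)\},$$

where $\mathbf r_j$ is the residual of $\mathbf Y_{j\cdot}$ after projection on the factors in $S_j$. This remains true, with value $\infty$, when $\mathbf W_{S_j}$ is singular. Since $\|\mathbf r_j\|\le\|\mathbf Y_{j\cdot}\|$, Tonelli's theorem shows that $\int L<\infty$ if and only if $\mathbb E\prod_j(\det\mathbf W_{S_j})^{-1/2}<\infty$.

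Lengths and directions are independent, so this expectation equals $\mathcal I_n(\mathbf\Gamma)\prod_k\mathbb E\|\mathbf\Omega_{k\cdot}\|^{-s_k}$. The last product is always finite for normalized factors. For normal factors it is finite exactly when $n>s_{\max}$. The criterion is free of $\mathbf Y$ and $\mathbf\Sigma$, and the choice $\mathbf Y=\mathbf 0$, $\mathbf\Sigma=\mathbf I_G$ in the normal model gives (3).

For finite $\tau$, the posterior density is proportional to

$$L_\tau(\mathbf B)=L(\mathbf B)\prod_{\gamma_{jk}=1}\frac{\phi(\beta_{jk}/\tau)}{\phi(0)}.$$

These functions converge pointwise to $L$ and are bounded by a constant multiple of $L$. If $\int L<\infty$, dominated convergence gives convergence in total variation. Otherwise Fatou's lemma gives $\int L_\tau\to\infty$, while the integral over a bounded set stays bounded because $L\le1$. ∎

### A.2 Proof of Lemma 3.1

Since $e_r(J)>0$, some $S_j$ has more than $r$ elements. If $n\le r$, its determinant vanishes identically and we are done.

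Let $n>r$. Fix $r$ elements of $J$, and let $A_\epsilon$ be the event that every other $\mathbf u_k$ with $k\in J$ lies within $\epsilon$ of the span of these $r$ vectors. As $\epsilon\to0$, the probability of $A_\epsilon$ is of exact order $\epsilon^{(n-r)(|J|-r)}$.

On $A_\epsilon$, the matrix with rows $\mathbf u_k$, $k\in S_j\cap J$, has norm at most $\sqrt K$ and lies within $\sqrt K\epsilon$ of a matrix of rank at most $r$. Adding a unit vector cannot increase a Gram determinant, so

$$(\det\mathbf R_{S_j})^{1/2}\le(\det\mathbf R_{S_j\cap J})^{1/2}\le C\epsilon^{(|S_j\cap J|-r)_+}.$$

The contribution of $A_\epsilon$ to (2) is therefore at least $c\,\epsilon^{(n-r)(|J|-r)-e_r(J)}\ge c$. If (2) were finite, this contribution would tend to zero with the probability of $A_\epsilon$. ∎

### A.3 Proof of Theorem 4.1

Write $a=a(\mathbf\Gamma)$, which is positive because $q\ge2$. Impropriety for $n\le a+1$ is Lemma 3.1 with $r=1$.

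For the other direction, put $b=\min(\mu,q-2)$. Taking $J$ to be a pair shows that $a\ge\mu\ge b$. The assumption reads $n>a+q-1-b$, and it implies

$$0\le a-b<n-(q-1),\qquad a<n-1. \tag{6}$$

In particular $n\ge q$, so almost surely any $q$ of the $\mathbf u_k$ are linearly independent.

*Step 1: a greedy order.* For $k\notin A$ and $T\subseteq A$, define

$$d(k,T)=-\log\mathrm{dist}\big(\mathbf u_k,\mathrm{span}\{\mathbf u_l:l\in T\}\big),\qquad d^*(k,A)=\max_{T\subseteq A,\ |T|\le q-1}d(k,T).$$

Both are nonnegative. Start with any index, and repeatedly append an unused index $k$ that maximizes $d^*(k,A)$, where $A$ is the set of indices already chosen. Relabel the factors so that this order is $1,\dots,K$. For $i\ge2$ and $p<i$, set

$$w_i=d^*(i,[i-1]),\qquad m(p,i)=\min_{p<l\le i}w_l.$$

Suppose that $T\subseteq[p]$, $|T|\le q-1$ and $p<l\le i$. The index $i$ was available at step $l$, so $d(i,T)\le d^*(i,[l-1])\le w_l$. Thus $d(i,T)\le m(p,i)$. For $S=\{i_1<\dots<i_h\}$ with $h\le q$, Gram–Schmidt orthogonalization now gives

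$$-\tfrac12\log\det\mathbf R_S=\sum_{v=2}^h d(i_v,\{i_1,\dots,i_{v-1}\})\le M(S):=\sum_{v=2}^h m(i_{v-1},i_v). \tag{7}$$

*Step 2: counting at each scale.* Fix $x\ge0$, and cut $[K]$ between $l-1$ and $l$ whenever $w_l\le x$. This partitions $[K]$ into intervals $J$, and $m(p,i)>x$ exactly when $p$ and $i$ lie in the same interval. Hence $\sum_J(|S\cap J|-1)_+$ of the terms of $M(S)$ exceed $x$. By the definition of $a$,

$$\sum_j\sum_J(|S_j\cap J|-1)_+\le a\sum_J(|J|-1)=a\,\#\{l:w_l>x\}.$$

Integrating over $x$ yields $\sum_jM(S_j)\le a\sum_{i\ge2}w_i$.

For each $i\ge2$, at least $b$ rows have support $\{i-1,i\}$. For such a row $M(S_j)=w_i$, whereas the left side of (7) equals $d(i,\{i-1\})$. Using the exact value for $b$ of these rows, we obtain

$$-\tfrac12\sum_j\log\det\mathbf R_{S_j}\le\sum_{i=2}^K\big[(a-b)w_i+b\,d(i,\{i-1\})\big]. \tag{8}$$

*Step 3: integration.* There are finitely many possible orders $(k_1,\dots,k_K)$, and finitely many choices of sets $T_i\subseteq\{k_1,\dots,k_{i-1}\}$ with $|T_i|\le q-1$. By (8), the integrand of (2) is at most the sum, over all these deterministic choices, of

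$$\prod_{i=2}^K\mathrm{dist}(\mathbf u_{k_i},\mathcal E_i)^{-(a-b)}\,\mathrm{dist}(\mathbf u_{k_i},\mathcal L_i)^{-b}.$$

Here $\mathcal E_i=\mathrm{span}\{\mathbf u_l:l\in T_i\}$ and $\mathcal L_i=\mathrm{span}\{\mathbf u_{k_{i-1}}\}$. We integrate each product over $\mathbf u_{k_K},\mathbf u_{k_{K-1}},\dots$ in turn. It suffices to bound the spherical mean of $\mathrm{dist}(\cdot,\mathcal E)^{-(a-b)}\mathrm{dist}(\cdot,\mathcal L)^{-b}$ uniformly over lines $\mathcal L$ through the origin and subspaces $\mathcal E$ of dimension at most $q-1$.

This function is homogeneous of degree $-a>-n$, so we may integrate over the unit ball instead. For $h=0,1,\dots$, the part of the ball where $2^{-h-1}<\mathrm{dist}(\cdot,\mathcal L)\le2^{-h}$ is covered by $C2^h$ balls of radius $2^{1-h}$. By (6), $a-b$ is smaller than the codimension of $\mathcal E$. Splitting coordinates along $\mathcal E$ and $\mathcal E^\perp$ shows that the integral of $\mathrm{dist}(\cdot,\mathcal E)^{-(a-b)}$ over any one of these balls is at most $C2^{-h(n-a+b)}$. The total is at most

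$$C\sum_{h\ge0}2^h\,2^{hb}\,2^{-h(n-a+b)}=C\sum_{h\ge0}2^{-h(n-1-a)},$$

which is finite by (6). ∎

### A.4 Proof of Lemma 5.2

Add singleton rows until every column sum equals $s_{\max}$. This changes neither side of (5). For every $k\ne l$, at least $\delta$ of the sets $S_j$ now contain $k$ but not $l$. Denote the left side of (5) by $F_0$.

*Step 1: adding noise.* For $\mathbf t\in\mathbb R^K$, let $\mathbf D=\mathrm{diag}(e^{t_1},\dots,e^{t_K})$, $\mathbf A=\mathbf R+\mathbf D$ and $\mathbf P=\mathbf D^{1/2}\mathbf A^{-1}\mathbf D^{1/2}$. Then $\mathbf 0\prec\mathbf P\prec\mathbf I$. Put

$$f(\mathbf t)=\log\det\mathbf A,\qquad F(\mathbf t)=\sum_j\log\det\mathbf A_{S_j}-s_{\max}f(\mathbf t).$$

We have $\partial_kf=P_{kk}$. For $k\in S$, block inversion and the inequality $(\mathbf P_{S^c})^{-1}\succeq\mathbf I$ give

$$\partial_k\log\det\mathbf A_S=P_{kk}-\mathbf P_{k,S^c}(\mathbf P_{S^c})^{-1}\mathbf P_{S^c,k}\le P_{kk}-\sum_{l\notin S}P_{kl}^2.$$

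Summing over the $s_{\max}$ sets that contain $k$, we find

$$-\partial_kF\ge\delta\sum_{l\ne k}P_{kl}^2\ge0. \tag{9}$$

When all $t_k\to-\infty$, $F$ tends to $F_0$. When all $t_k\to\infty$, it tends to zero, because $\det\mathbf A_S/\det\mathbf D_S\to1$ and the column sums are equal. By monotonicity, $0\le F\le F_0$.

*Step 2: a path with equal leverages.* The Hessian $\mathbf H$ of $f$ has entries $H_{kk}=P_{kk}-P_{kk}^2$ and $H_{kl}=-P_{kl}^2$ for $k\ne l$. Its row sums are $(\mathbf P-\mathbf P^2)_{kk}>0$. It is thus strictly diagonally dominant with nonpositive off-diagonal entries. Consequently it is positive definite and its inverse has nonnegative entries.

For $0<x<1$, the function $f(\mathbf t)-x\sum_kt_k$ is strictly convex. It is coercive because $\det\mathbf A\ge\prod_k(\lambda_{\min}(\mathbf R)+e^{t_k})$. Its unique minimizer $\mathbf t(x)$ satisfies $P_{kk}=x$ for all $k$. By the implicit function theorem, $\mathbf t(x)$ is smooth and $\mathbf H\mathbf t'(x)=\mathbf 1$, so every $t_k'(x)$ is nonnegative.

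Along this path, $\sum_{l\ne k}P_{kl}^2=x(1-x)-(\mathbf H\mathbf 1)_k$ and $\mathbf 1^T\mathbf H\mathbf t'=K$. Therefore (9) gives

$$-\frac{d}{dx}F(\mathbf t(x))\ge\delta\Big[x(1-x)\sum_kt_k'(x)-K\Big]. \tag{10}$$

*Step 3: integrating along the path.* Define

$$g(x)=\min_{\mathbf t}\Big[f(\mathbf t)-x\sum_kt_k\Big]-(1-x)\log\det\mathbf R.$$

Then $g''=-\sum_kt_k'$, so $g$ is concave. It is nonnegative because $f\ge\max(\log\det\mathbf R,\sum_kt_k)$. For every fixed $\mathbf t$,

$$\limsup_{x\to0}g(x)\le f(\mathbf t)-\log\det\mathbf R,\qquad \limsup_{x\to1}g(x)\le f(\mathbf t)-\sum_kt_k.$$

Sending all $t_k$ to $-\infty$ and to $+\infty$, respectively, shows that $g(0+)=g(1-)=0$.

For $x\le1/2$, concavity gives $xg'(1/2)\le xg'(x)\le g(x)$. So $xg'(x)\to0$ as $x\to0$, and similarly $(1-x)g'(x)\to0$ as $x\to1$. Two integrations by parts, with vanishing boundary terms, give $\int_0^1x(1-x)(-g'')\,dx=2\int_0^1g\,dx$. Integrating (10) and using $0\le F\le F_0$, we get

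$$F_0\ge2\delta\int_0^1g(x)\,dx-\delta K. \tag{11}$$

*Step 4: comparison with $\Xi$.* Let $h_i$ be the average of $\log\det\mathbf R_T$ over sets of size $i$. All terms in the expansion $\det\mathbf A=\sum_T\det\mathbf R_T\det\mathbf D_{T^c}$ are positive. Hence $f(\mathbf t)\ge\log\det\mathbf R_T+\sum_{k\notin T}t_k$ for each $T$. Averaging over $|T|=K-i$ yields

$$g(i/K)\ge h_{K-i}-(1-i/K)\log\det\mathbf R.$$

The trapezoidal rule underestimates the integral of a concave function, so

$$2\int_0^1g\,dx\ge\frac2K\sum_{i=1}^{K-1}g(i/K)\ge\frac1K\Big[2\sum_{i=1}^{K-1}h_i-(K-1)\log\det\mathbf R\Big]=\frac{\Xi(\mathbf R)}K.$$

Substituting this into (11) proves (5). ∎

### A.5 Proof of Theorem 5.1

Assume (4). Then $n\ge K$, and $\mathbf R$ has the classical density proportional to $(\det\mathbf R)^{(n-K-1)/2}$ on positive definite correlation matrices. Principal minors of $\mathbf R$ are at most one, so $\Xi(\mathbf R)\le-(K-1)\log\det\mathbf R$. Combining this with Lemma 5.2 gives

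$$\prod_j(\det\mathbf R_{S_j})^{-1/2}\le C(\det\mathbf R)^{-n/2}e^{-\kappa\Xi(\mathbf R)/2},\qquad \kappa=\frac{s_{\max}-o_{\max}}K+\frac{n-s_{\max}}{K-1}. \tag{12}$$

Since $n>s_{\max}$ and $n\ge o_{\max}+K$, we have $\kappa>(n-o_{\max})/K\ge1$.

Let

$$\Xi_0(\mathbf R)=\sum_{i=1}^{K-1}\log\frac{\det\mathbf R_{[i]}\,\det\mathbf R_{[i]^c}}{\det\mathbf R}.$$

Then $\Xi$ is the average of $\Xi_0$ over all relabelings of the factors. By Jensen's inequality and exchangeability, it suffices to show that $\mathbb E[(\det\mathbf R)^{-n/2}e^{-\kappa\Xi_0/2}]$ is finite.

We use the parametrization of Joe (2006). For $k<l$, let $\rho_{kl}$ be the partial correlation of $k$ and $l$ given $k+1,\dots,l-1$. These coordinates range freely over $(-1,1)$, and for every interval $I\subseteq[K]$,

$$\det\mathbf R_I=\prod_{k<l,\ k,l\in I}(1-\rho_{kl}^2),\qquad d\mathbf R=\prod_{k<l}(1-\rho_{kl}^2)^{(K-1-(l-k))/2}\,d\rho_{kl}.$$

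A pair $k<l$ is separated by exactly $l-k$ of the cuts $([i],[i]^c)$. Hence $e^{-\Xi_0}=\prod_{k<l}(1-\rho_{kl}^2)^{l-k}$. Collecting exponents,

$$\mathbb E\big[(\det\mathbf R)^{-n/2}e^{-\kappa\Xi_0/2}\big]=C\prod_{k<l}\int_{-1}^1(1-\rho^2)^{(\kappa-1)(l-k)/2-1}\,d\rho.$$

This product, an instance of the Gindikin–Karpelevich formula, is finite because $\kappa>1$. So $\mathcal I_n(\mathbf\Gamma)<\infty$, and Lemma 2.1 gives the first two assertions.

For the last assertion, take $o_{\max}$ rows with support $[K]$ and $s_{\max}-o_{\max}$ rows with support $\{1\}$. The posterior is improper for $n\le s_{\max}$ by Lemma 2.1. It is improper for $n\le o_{\max}+K-1$ by Lemma 3.1 with $J=[K]$ and $r=K-1$. ∎

### A.6 Proof of Theorem 5.3

Since $z\le\min(d_1G,d_2K)$, the hypothesis gives $2\sqrt z\le\min(G,K)$. By Lemma 2.1, it is enough to show that $\mathcal I_n(\mathbf\Gamma)=\infty$ at or below the stated threshold, and that (3) holds above it.

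*Impropriety.* Let $M=\lceil2\sqrt z\rceil\le\min(G,K)$ and $\ell=\lfloor M/2\rfloor$. Then $\ell(M-\ell)=\lfloor M^2/4\rfloor\ge z$. With $r=K-\ell$,

$$e_r([K])\ge\sum_j(|S_j|-r)=G\ell-z\ge\ell(G-M+\ell)>0.$$

Lemma 3.1 gives $\mathcal I_n(\mathbf\Gamma)=\infty$ for $n\le G+K-M$. For an integer $n$, this is the same as $n\le G+K-2\sqrt z$.

*Propriety.* Let $m=d_1+d_2$, so that $m\le K$, and let $\bar{\mathbf\Gamma}=(1-\gamma_{jk})$. The row sums of $\bar{\mathbf\Gamma}$ are at most $d_1$. Its column sums, and hence its arboricity, are at most $d_2<m$. Lemma 2.1, together with Theorem 4.1 if some row sum exceeds one, gives

$$\int_{\mathbb R^{\bar{\mathbf\Gamma}}}\det(\mathbf I+\mathbf Z^T\mathbf Z)^{-m/2}\,d\mathbf Z<\infty. \tag{13}$$

Fix $\mathbf\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K\ge1$. Let $\mathcal B_{\mathbf\Lambda}$ be the set of $\mathbf B\in\mathbb R^{\mathbf\Gamma}$ such that the $i$-th largest eigenvalue of $\mathbf B^T\mathbf B$ is at most $\lambda_i^2$ for every $i$. We bound its volume using an auxiliary density. Let $\mathbf V$ be a $K\times K$ matrix of independent standard normals, put $\mathbf\Psi=\mathbf I+\mathbf V\mathbf\Lambda^2\mathbf V^T$, and define on all $G\times K$ matrices

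$$p(\mathbf B)=(2\pi)^{-GK/2}\,\mathbb E\Big[(\det\mathbf\Psi)^{-G/2}\exp\big\{-\tfrac12\mathrm{tr}(\mathbf\Psi^{-1}\mathbf B^T\mathbf B)\big\}\Big].$$

First we bound $p$ from below on $\mathcal B_{\mathbf\Lambda}$. Since $p$ is invariant under right multiplication by orthogonal matrices, we may assume $\mathbf B^T\mathbf B\preceq\mathbf\Lambda^2$. Consider the event that

$$|(\mathbf V-\mathbf I)_{ki}|\le\frac{\min(1,\lambda_k/\lambda_i)}{2K}\quad\text{for all }k,i.$$

Its probability is at least $c\prod_{i<k}\lambda_k/\lambda_i=c\prod_i\lambda_i^{-(K+1-2i)}$. On this event $\|\mathbf\Lambda^{-1}\mathbf V\mathbf\Lambda-\mathbf I\|\le1/2$, and so $\mathbf\Lambda^2/4\preceq\mathbf\Psi\preceq4\mathbf\Lambda^2$. It follows that

$$p(\mathbf B)\ge c\prod_{i=1}^K\lambda_i^{-(G+K+1-2i)}\quad\text{on }\mathcal B_{\mathbf\Lambda}. \tag{14}$$

Next we bound the integral of $p$ over $\mathbb R^{\mathbf\Gamma}$. Given $\mathbf V$, consider a matrix with independent $\mathcal N_K(\mathbf 0,\mathbf\Psi)$ rows. The integral of its density over $\mathbb R^{\mathbf\Gamma}$ is the marginal density at zero of the $z$ entries marked by $\bar{\mathbf\Gamma}$. Fourier inversion for this Gaussian vector and Tonelli's theorem give

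$$\int_{\mathbb R^{\mathbf\Gamma}}p\,d\mathbf B=(2\pi)^{-z}\int_{\mathbb R^{\bar{\mathbf\Gamma}}}\mathbb E\,e^{-\mathrm{tr}(\mathbf Z\mathbf\Psi\mathbf Z^T)/2}\,d\mathbf Z\le\int_{\mathbb R^{\bar{\mathbf\Gamma}}}\prod_{i=1}^m\det(\mathbf I+\lambda_i^2\mathbf Z^T\mathbf Z)^{-1/2}\,d\mathbf Z.$$

The inequality uses the independence of the columns of $\mathbf V$ and drops factors that are at most one. By Hölder's inequality, rescaling and (13), the right side is at most $C\prod_{i\le m}\lambda_i^{-z/m}$. With (14), this gives

$$\mathrm{vol}(\mathcal B_{\mathbf\Lambda})\le C\prod_{i=1}^K\lambda_i^{G+K+1-2i}\prod_{i=1}^m\lambda_i^{-z/m}. \tag{15}$$

Finally, assign to each $\mathbf B\in\mathbb R^{\mathbf\Gamma}$ the smallest integers $\nu_1\ge\dots\ge\nu_K\ge0$ for which $\mathbf B\in\mathcal B_{\mathbf\Lambda}$ with $\lambda_i=2^{\nu_i}$. Then $\det(\mathbf I+\mathbf B^T\mathbf B)^{1/2}\ge2^{-K}\prod_i\lambda_i$. Put $\nu_{K+1}=0$. By (15) and summation by parts, the integral in (3) is at most

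$$C\sum_{\nu_1\ge\dots\ge\nu_K\ge0}\ \prod_{r=1}^K2^{(\nu_r-\nu_{r+1})\eta_r},\qquad \eta_r=r(G+K-n-r)-z\min(r/m,1).$$

This is a product of geometric series, which converges if every $\eta_r$ is negative. Suppose $G+K-n<2\sqrt z$. For $r\ge m$ we have $\eta_r<-(r-\sqrt z)^2\le0$. For $r<m$ we have $\eta_r<r(2\sqrt z-z/m)\le0$, because $2m\le\sqrt z$. Hence (3) holds. ∎

### A.7 Proof of Corollary 6.1

(i) By the strong law of large numbers, the frequency of each possible row support converges to a positive limit. Thus $\mu\to\infty$ while $q\le K$. Also $s_{\max}/G\to\theta_1$ and $o_{\max}/G\to\theta_1\theta_2<\theta_1$. The exact cases of Theorems 4.1 and 5.1 therefore apply for all large $G$.

For each $J$,

$$\frac{e_1(J)}G\to\mathbb E(|S_1\cap J|-1)_+=\sum_{k\in J}\theta_k-1+\prod_{k\in J}(1-\theta_k).$$

This is nondecreasing in each $\theta_k$, so among sets of size $m$ it is largest for $J=[m]$. It is at most $\binom m2\theta_1^2$, because $(x-1)_+\le\binom x2$ for nonnegative integers $x$. Dividing by $m-1$ gives the stated limit and bound.

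(ii) Hoeffding's inequality and a union bound over at most $G^2$ columns and pairs of columns give $(s_{\max}-o_{\max})/G\to\theta(1-\theta)$ in probability. Hence $s_{\max}-o_{\max}\ge K-1$ with probability tending to one, and Theorem 5.1 applies. ∎
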